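# Dynamic Regret without Path Length: Rational Exponents in Constrained OCO with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained online convex optimization with memory (COCO-M), a comparator must satisfy a constraint on every window of $m+1$ consecutive decisions. Existing guarantees charge each such comparator for its path length $P_T$. A constraint on windows, however, already restricts how a sequence can move. We ask what can be guaranteed against *all* feasible sequences, with no path-length term, and answer the question whenever the adversarial constraints include a known, time-invariant, convex semialgebraic one. Up to logarithms, the minimax value of the larger of regret and cumulative constraint violation is $T^\alpha$ for a **rational** number $\alpha$ determined by that constraint. Every rational in $[0,1]$ occurs. For linear constraints, the exponents that occur are exactly $0$ and the rationals in $[1/2,1]$. Each rational in $[1/2,1)$ occurs with comparators of path length $\Theta(T)$, for which path-length bounds are vacuous. For linear constraints in this range, near-optimal regret forces violation $\tilde\Omega(T^\alpha)$. Granting the comparator a total violation $B\in[1,T]$ changes the rate to $T^{1-1/(2k)}B^{1/(2k)}$, where the integer $k$ is the order of a pole associated with the constraint.

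## 1 Introduction

In Online Convex Optimization (OCO), a learner commits to a point $x_t$ of a convex set $\mathcal X$ in each of $T$ rounds, and only then learns the convex loss $f_t$. Its dynamic regret is the excess of its total loss over that of a comparator sequence $u_1,\dots,u_T$. No learner can compete with all sequences, so guarantees are usually stated through the path length $P_T=\sum_t\|u_{t+1}-u_t\|$. The optimal order is $\sqrt{(1+P_T)T}$ [3, 4].

In OCO with memory [5], the loss depends on the window $(x_{t-m},\dots,x_t)$. COCO-M [2] adds constraints $g_t\le0$ on these windows and also measures the cumulative constraint violation (CCV). Abdullah, Iosifidis, Elayoubi and Chahed [1] recently equipped this model with a dynamic benchmark: the set $\mathcal U_T$ of sequences whose windows are all feasible. For fixed $m$, known $P_T$ and uninformative predictions, they obtain regret and CCV $\tilde{\mathcal O}(\sqrt{(1+P_T)T})$.

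This benchmark has a feature with no memoryless counterpart. For $m=0$ it is a product set, and feasibility does not link one round to the next. For $m\ge1$ the windows overlap, so feasibility is itself a regularity condition. *How well can a learner compete with the whole of $\mathcal U_T$?* Three linear constraints illustrate the answer. All coordinates lie in $[-1,1]$, and $\Delta$ is the backward difference.

| Constraint | Minimax rate, up to logarithms |
|---|---|
| $x_t\le x_{t-2}$ | $T^{1/2}$, although $u_t=(-1)^t$ is feasible |
| $\lvert\Delta^3p_t\rvert\le\Delta^2r_t$ and $\Delta^3r_t=0$, where $x_t=(p_t,r_t)$ | $T^{2/3}$ |
| $\lvert x_t-x_{t-1}\rvert\le 0.01$ | $T$ |

**Prior Work.** Path-length bounds with memory are known both with constraints [1] and without them [6]. Other measures of comparator regularity include deviation from a dynamical model [8], sparsity in a dictionary [9], norms on sequence space [10], and higher-order differences [11]. These works choose the measure first. Here the constraint generates the comparator class, and the task is to find how large that class is. The link between regret against a known class of sequences and its Rademacher complexity is classical [12, 13], and we use it. Appendix A gives a fuller comparison.

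**Contributions.** Our main result is a classification of the possible rates, given by Theorems 2 and 3. We know of no earlier classification of this kind.

- The minimax value equals a mean width, up to a logarithm, even in the presence of additional adversarial constraints (Theorem 1).
- For every convex semialgebraic constraint, this width is $\tilde\Theta(T^\alpha)$ with $\alpha$ rational (Theorem 2).
- We determine exactly which exponents occur, for semialgebraic and for polyhedral constraints (Theorem 3).
- For polyhedral constraints, we prove a regret–violation trade-off and find the rate against comparators with a violation budget (Theorem 4).

## 2 Background & Preliminaries

**Notation.** Decisions lie in $\mathbb R^d$, and $N=d(m+1)$. The window of a sequence $v$ at time $t$ is $\mathbf v_t=(v_{t-m},\dots,v_t)\in\mathbb R^N$. Vectors and matrices carry the Euclidean (Frobenius) norm, and $\|v\|_p$ is the $\ell_p$ norm of $(\|v_t\|)_t$. We identify a sequence with the series $\sum_tv_tz^t$, so that convolution $*$ is multiplication. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $\mathcal X$ and the set $\mathcal C$ below, including $d$ and $m$. Asymptotic statements concern large $T$.

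**Metrics & Benchmarks.** The learner plays $x_1,\dots,x_T\in\mathcal X$. For $t>m$, it observes $f_t$ and $g_t$ after playing $x_t$. For $B\ge0$, let
$$\mathcal U_T(B)=\Big\{u\in\mathcal X^T:\ \sum_{t>m}g_t^+(\mathbf u_t)\le B\Big\},$$
$$\mathcal R_T=\max_{u\in\mathcal U_T(B)}\sum_{t>m}\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big),\qquad Q_T=\sum_{t>m}g_t^+(\mathbf x_t).$$
The case $B=0$ is the benchmark of [1], except that we do not fix an initial decision. The minimax value $\mathfrak M_T(B)$ is the infimum, over possibly randomized learners, of the worst-case value of $\max\{\mathbb E\mathcal R_T,\mathbb EQ_T\}$. The worst case is over oblivious instances satisfying the following assumptions.

**Assumption 1.** $\mathcal X$ is compact and convex, with diameter $D>0$. The functions $f_t,g_t:\mathcal X^{m+1}\to\mathbb R$ are jointly convex and $1$-Lipschitz.

**Assumption 2 (standing constraint).** There is a compact convex $\mathcal C\subseteq\mathcal X^{m+1}$, containing some constant window $(x,\dots,x)$, such that $g_t^+\ge\operatorname{dist}(\cdot,\mathcal C)$ for every $t$.

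**Assumption 3.** $\mathcal U_T(B)$ is nonempty, and the learner knows $\mathcal C$, $T$ and $B$.

**Remark 1.** Suppose only that $g_t\le0$ implies membership in $\mathcal C$. Replacing $g_t$ by $\max\{g_t,\operatorname{dist}(\cdot,\mathcal C)\}$ then gives the inequality in Assumption 2, preserves $\mathcal U_T(0)$, and can only increase $Q_T$. The constant window is also no restriction. Without one, averaging windows shows that long feasible sequences do not exist.

**Mean Width.** Put $\operatorname{viol}(u)=\sum_{t>m}\operatorname{dist}(\mathbf u_t,\mathcal C)$ and $\mathcal V_T(B)=\{u\in\mathcal X^T:\operatorname{viol}(u)\le B\}$. This known set contains $\mathcal U_T(B)$. Let $Y_1,Y_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^d$, and define
$$W_T(B)=\mathbb E\max_{u\in\mathcal V_T(B)}\sum_{t=1}^T\langle Y_t,u_t\rangle .$$
We omit the argument $B$ when it is zero. Three standard facts will be used.

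- **(F1)** Let $S_i=\sum_tM_{it}Y_t$ for $i=1,\dots,n$, where $n\geq2$ and the deterministic matrices $M_{it}$ have at most $N$ rows and satisfy $\sum_t\|M_{it}\|^2\le\sigma^2$. Then $\max_i\|S_i\|\lesssim\sigma\sqrt{\log n}$, both in expectation and with probability at least $1-n^{-2}$ (Hoeffding).
- **(F2)** For deterministic $v$, $\ \mathbb E|\sum_t\langle Y_t,v_t\rangle|\asymp\|v\|_2$ (Khintchine).
- **(F3)** Deleting noise terms from an expected maximum cannot increase it (Jensen). Consequently, width is subadditive over covers of the time axis.

**Semialgebraic Sets.** A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. This includes linear, quadratic and semidefinite constraints. We use two classical theorems [17].

- **(S1)** Sets and functions defined by first-order formulas over semialgebraic sets are semialgebraic.
- **(S2)** A positive semialgebraic function on $(0,\epsilon_0)$ is asymptotic to $c\,\epsilon^r$ as $\epsilon\to0$, for some $c>0$ and $r\in\mathbb Q$.

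**Roadmap.** Section 3 reduces the learning problem to $W_T(B)$. Section 4 shows that $W_T$ has a rational growth exponent, and Section 5 identifies the possible exponents.

## 3 The Minimax Value Is a Mean Width

The usual treatment of memory makes the learner move slowly, which is useless against oscillating comparators. We use the *credit gradients* of [1] instead. They linearize each loss in all of its arguments and require no stability.

The base learner serves a set of rounds $I\subseteq[T]$ and receives vectors $h_s$ with $\|h_s\|\le G$. At $s\in I$ it forms
$$\Phi_s(y)=\mathbb E\max_{u\in\mathcal V_T(B)}\Big\{-\sum_{r\in I,\,r<s}\langle h_r,u_r\rangle+\langle y,u_s\rangle+dG\sum_{r=s+1}^T\langle Y_r,u_r\rangle\Big\}$$
and proposes
$$x_s=G^{-1}\,\mathbb E\big[Y_s\,\Phi_s(dGY_s)\big].\tag{1}$$
This is a relaxation in the sense of [13], smoothed over a ball as in [15]. We handle delay by interleaving [16], and constraints by an epoch version of the exponential penalty of [7]. Set
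$$\Lambda=2d(m+1)^2W_T(B)+2(m+1)^{3/2}D+B .$$

> **Algorithm 1.** Run epochs $j=0,1,\dots$ as follows, where $\tau$ is the first round of the current epoch.
> 1. Start $m+1$ fresh base learners with $G=2^{j+1}(m+1)$, one for each residue class modulo $m+1$ of the rounds $s\ge\tau$.
> 2. In round $s$, play the proposal (1) of the learner serving $s$.
> 3. For $t\ge\tau+m$, take a joint subgradient of $L_t=f_t+2^jg_t^+$ at $\mathbf x_t$, of norm at most $2^{j+1}$.
> 4. After round $s+m$, give the learner serving $s$ the sum $h_s$ of the $x_s$-blocks of these subgradients.
> 5. End the epoch once the violation incurred in it reaches $3\Lambda$.

**Theorem 1.** *Algorithm 1 guarantees*
$$\mathcal R_T\le\Lambda,\qquad Q_T\le4\Lambda\log_2(2T+4).$$
*Conversely, every learner has $\mathbb E\mathcal R_T\ge W_T(B)-mD$ on some instance with linear losses and $g_t=\operatorname{dist}(\cdot,\mathcal C)$, however much it violates the constraints.*

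*Proof outline.* Epoch $j$ has surrogate regret of order $2^j\Lambda$. A completed epoch therefore has very negative regret in $f$, which can happen only logarithmically often. Random linear losses give the lower bound. See Appendix B.

**Discussion.** For $B=0$, the quantities $1+\mathfrak M_T$ and $1+W_T$ agree up to a logarithm. The remaining difficulty is geometric. The set $\mathcal V_T$ lives in dimension $dT$ and is an intersection of overlapping copies of one constraint. It is not evident that its width should follow a power law at all.

## 4 Semialgebraic Constraints Have Rational Exponents

Translate $\mathcal X$ and rescale so that $0\in\mathcal C\subseteq\mathbb B$, the unit ball of $\mathbb R^N$. This changes $W_T$ by a constant factor. For a unit vector $a\in\mathbb R^N$, define the slack
$$s_a(\mathbf y)=\max_{\mathbf y'\in\mathcal C}\langle a,\mathbf y'-\mathbf y\rangle .$$
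Thus $\mathbf y\in\mathcal C$ exactly when $s_a(\mathbf y)\ge0$ for all $a$. On $\mathbb B$ we have $-1\le s_a\le2$.

Let $\epsilon\in(0,1/2)$, $\eta\in[0,1]$ and $\rho=1-\epsilon$. A triple $(\mathbf c,y,w)$, with $\mathbf c\in\mathbb B$ and $y,w:\mathbb Z\to\mathbb R^d$, is *$(\epsilon,\eta)$-admissible* if for every unit $a$,
$$\Big(\sum_{t\in\mathbb Z}\rho^{|t|}\big[\epsilon\langle a,\mathbf y_t-\mathbf c\rangle^2+\langle a,\mathbf w_t\rangle^2\big]\Big)^{1/2}\le\frac{s_a(\mathbf c)+\eta}{4}.\tag{2}$$
Informally, $y$ keeps its windows near $\mathbf c$ for about $1/\epsilon$ rounds, and $w$ is a pulse whose energy fits into the slack at $\mathbf c$. The zero triple is admissible. Define
$$\Gamma(\epsilon,\eta)=\sup\{\|w_0\|:(\mathbf c,y,w)\text{ is }(\epsilon,\eta)\text{-admissible}\}\in[0,1].$$

**Theorem 2 (Rational exponent).** *Let $\mathcal C$ be semialgebraic. There is a rational $\alpha\in[0,1]$ with $\Gamma(\epsilon,0)+\epsilon\asymp\epsilon^{1-\alpha}$ as $\epsilon\to0$, and*
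$$\frac{T^\alpha}{\sqrt{\log T}}\ \lesssim\ 1+W_T\ \lesssim\ T^\alpha\log^{7/2}T .$$
*In particular, $1+\mathfrak M_T=\tilde\Theta(T^\alpha)$.*

*Proof outline.* Condition (2) involves only discounted second moments. Linear recurrences suffice to realize them, so $\Gamma$ is semialgebraic and (S2) supplies $\alpha$. For the lower bound, we add randomly weighted translates of $w$ to a moving average of $y$. For the upper bound, we find one point $\mathbf c$ whose slack dominates the average slack of every feasible sequence, in all directions at once. Least-squares duality then bounds the width by the height of a pulse, and that pulse turns out to be admissible. See Appendix C.

**Discussion.** The number $\Gamma(1/T,0)$ is the minimax regret per round, up to logarithms and an additive $1/T$. The theorem needs no Slater point, smoothness or stability assumption. If $\mathcal C$ is described with rational coefficients, then $\alpha$ is computable: for each rational $r$, the statement $\Gamma(\epsilon,0)+\epsilon\asymp\epsilon^r$ can be decided by quantifier elimination.

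## 5 Which Exponents Occur

Choose a constant window $\bar{\mathbf x}=(\bar x,\dots,\bar x)$ in the relative interior of the set of constant windows of $\mathcal C$. Let $\mathcal C_0$ be the face of $\mathcal C$ that has $\bar{\mathbf x}$ in its relative interior. This face contains every constant window of $\mathcal C$. Put $\mathcal L=\operatorname{span}(\mathcal C_0-\bar{\mathbf x})$, and write the orthogonal projection onto $\mathcal L^\perp$ as $[A_m,\dots,A_0]$, with $N\times d$ blocks. The *symbol* of the constraint is $A(z)=\sum_jA_jz^j$. By construction,
$$\|(A*v)_t\|=\operatorname{dist}(\mathbf v_t,\mathcal L),\qquad \operatorname{dist}(\bar{\mathbf x}+\mathbf v_t,\mathcal C)\le\|(A*v)_t\|\ \text{ if }\|\mathbf v_t\|\le r_0,\tag{3}$$
for a constant $r_0>0$.

The set of *resonances* is
$$\mathcal Z=\{z\in\mathbb C:|z|=1,\ \operatorname{rank}A(z)<d\}.$$
Since minors are polynomials, $\mathcal Z$ is either finite or the whole circle. If it is finite, the rational left inverse
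$$A^\dagger(z)=\big(A(1/z)^\top A(z)\big)^{-1}A(1/z)^\top$$
has poles on the circle exactly at $\mathcal Z$. Let $k$ be their largest order. Any real matrix with kernel $\mathcal L$ gives the same $\mathcal Z$ and $k$.

### 5.1 The Spectrum of Exponents

**Theorem 3 (Spectrum).** *Let $\mathcal C$ be semialgebraic, with exponent $\alpha$.*

1. *$\alpha=1$ if and only if $\mathcal Z$ is the whole circle. If $\mathcal Z\neq\emptyset$, then $\alpha\ge1/2$. If $\mathcal Z=\emptyset$ and $\mathcal C$ is a polytope, then $W_T=\mathcal O(1)$.*
2. *The exponents of polytopes are exactly $\{0\}\cup(\mathbb Q\cap[1/2,1])$. Each one in $[1/2,1)$ is attained with $d=2$ by a polytope that has feasible sequences of path length $\Theta(T)$.*
3. *The exponents of semialgebraic constraints are exactly $\mathbb Q\cap[0,1]$.*

Two families supply the intermediate exponents. For integers $1\le i\le j$, take $x_t=(p_t,r_t)\in[-1,1]^2$ with
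$$|\Delta^jp_t|\le\Delta^ir_t,\qquad\Delta^{i+1}r_t=0.\tag{4}$$
This polytope has $\alpha=1-i/(2j)$. For $q>2$, take $x_t\in[0,1]$ with
$$x_t\le x_{t-1}-x_{t-1}^{1+q}.\tag{5}$$
This constraint has $W_T\asymp T^{1/2-1/q}$.

**Discussion.** Constraint (4) does not mention the horizon, but boundedness of $r$ forces $\Delta^ir_t\lesssim T^{-i}$. This is how a fixed linear constraint produces a fractional exponent. Family (5) with irrational $q$ shows that Theorem 2 fails for general convex sets.

### 5.2 Violation and Larger Benchmarks

By Theorem 3, a polytope has $1/2\le\alpha<1$ exactly when $\mathcal Z$ is finite and nonempty.

**Theorem 4.** *Let $\mathcal C$ be such a polytope, with pole order $k\ge1$.*

1. *Suppose a learner guarantees $\mathbb E\mathcal R_T\le R$ and $\mathbb EQ_T\le Q$, where $R,Q\ge0$, for $g_t=\operatorname{dist}(\cdot,\mathcal C)$ and all $1$-Lipschitz linear losses. With $\bar Q=1+B+Q$,*
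$$(R+\bar Q)^{2k-1}\,\bar Q\ \gtrsim\ \frac{W_T(B)^{2k}}{\log^kT}.$$
2. *Uniformly over $1\le B\le T$,*
$$T^{1-\frac1{2k}}B^{\frac1{2k}}\ \lesssim\ W_T(B)\ \lesssim\ T^{1-\frac1{2k}}B^{\frac1{2k}}\sqrt{\log T}.$$
*Hence $\mathfrak M_T(B)=\tilde\Theta(T^{1-1/(2k)}B^{1/(2k)})$, and $\alpha\le1-1/(2k)$.*

**Discussion.** For $B=0$, part 1 shows that regret $\tilde{\mathcal O}(T^\alpha)$ forces violation $\tilde\Omega(T^\alpha)$. Both guarantees of Algorithm 1 are therefore tight, up to logarithms, for these polytopes.

Path length is the special case $x_t=x_{t-1}$. There $A(z)=(1-z)I$ and $\operatorname{viol}(u)=P_T/\sqrt2$, so part 2 gives $\sqrt{TP_T}$. The cap $x_t\le x_{t-2}$ has $A(z)=1-z^2$ and $k=1$, so its exponent is $1/2$. A single unit of tolerance can change the rate polynomially: the constraint $\Delta^2x_t=0$ has rate $T^{1/2}$ for $B=0$ and $T^{3/4}$ for $B=1$.

## 6 Conclusions and Limitations

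Joint feasibility can take the place of path length in dynamic regret. For every convex semialgebraic standing constraint the resulting rate is a rational power of $T$, and we have determined which powers arise.

The bounds match only up to logarithms, and their constants depend on $\mathcal C$, $d$ and $m$. Algorithm 1 evaluates expectations of convex programs over whole trajectories, and we make no claim about its efficiency. Unlike the method of [1], it does not exploit predictions. Finally, the adversarial part of $g_t$ is controlled but is not used to shrink the comparator class further.

---

Appendix A compares our results with earlier work. Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D proves Theorems 3 and 4.

## A Discussion of Related Work

### A.1 Dynamic Regret, Memory and Constraints

The closest work is [1], from which we take the benchmark and the credit-gradient linearization. Without informative predictions, its bounds are at least linear when $P_T=\Theta(T)$, as are those of [6]. Hall and Willett [8] allow fast comparators that nearly follow a non-expansive dynamical model. The frameworks of [9, 10] accommodate oscillations through a chosen dictionary or norm. These three works do not study the class generated by a window constraint. In online control, Xu [23] also shows that stability-based bounds can be linear where $\sqrt T$ regret is attainable.

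Two special cases of Theorem 4 have direct predecessors. Budgets on $k$-th differences, corresponding to $A(z)=(1-z)^k$, appear in [11] together with lower bounds built from signed bumps. For $x_t=x_{t-1}$ and $B=0$, part 1 is the switching-budget trade-off of [14], up to a logarithm. Theorem 4 covers every polytope with exponent in $[1/2,1)$.

### A.2 Widths, Filters and Linear Systems

McGoff and Nobel [22] relate the vanishing of normalized mean width to zero entropy for families of dynamical models. Our concern is the polynomial rate within the sublinear regime.

Several tools come from elsewhere. Lemma 2 adapts the covariance formulation of linear-quadratic control, as used for example in [19]. Appendix C.3 uses barycentric spanners [18]. Passing to $\mathcal C_0$ is a form of facial reduction [25], and $A(z)$ is a kernel representation in the sense of Willems [21]. Reproducing filters of small norm, as in Lemma 5, are a standard device in signal recovery [20].

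## B Proofs of Section 3

**Lemma 1.** *If $\|h_s\|\le G$ for $s\in I$, then the points (1) lie in $\mathcal X$. For every $t$ and every $u\in\mathcal V_T(B)$,*
$$\sum_{s\in I,\,s\le t}\langle h_s,x_s-u_s\rangle\le dG\,W_T(B).$$

*Proof.* The function $\Phi_s$ is convex, and $\Phi_s(y+y')-\Phi_s(y)\le\max_{x\in\mathcal X}\langle y',x\rangle$. Hence it is Lipschitz, and its gradient lies in $\mathcal X$ wherever it exists. By the divergence theorem, $x_s$ is the average of $\nabla\Phi_s$ over the ball of radius $dG$. So $x_s\in\mathcal X$.

The weight $1-\langle h_s,Y_s\rangle/G$ is nonnegative and has mean one. Since $\mathbb EY_sY_s^\top$ is $1/d$ times the identity, the weighted mean of $dGY_s$ is $-h_s$. Jensen's inequality gives
$$\langle h_s,x_s\rangle+\Phi_s(-h_s)\le\mathbb E\,\Phi_s(dGY_s).$$
By (F3), the right side is at most $\Phi_{s'}(-h_{s'})$ if $s'$ is the predecessor of $s$ in $I$. It is at most $dGW_T(B)$ if $s=\min I$. Telescope, and use $\Phi_s(-h_s)\ge-\sum_{r\in I,\,r\le s}\langle h_r,u_r\rangle$. ∎

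**Proof of Theorem 1.** Fix $u\in\mathcal U_T(B)$ and let $D'=D\sqrt{m+1}$. Write $R^j$ for the regret against $u$ in epoch $j$, and $Q^j$ for the violation in that epoch.

Each of the first $m$ rounds of the epoch contributes at most $2^{j+1}D'$ to $\sum_t(L_t(\mathbf x_t)-L_t(\mathbf u_t))$. For the other rounds, apply the subgradient inequality and group the terms by decision, as in [1, Lemma 2]. Their total is at most $\sum_s\langle h_s,x_s-u_s\rangle$. Here the last $m$ vectors $h_s$ are truncated at the end of the epoch and are used only in the analysis. All the $h_s$ have norm at most $G$, and each is available before its learner acts again. Applying Lemma 1 to the $m+1$ learners gives
$$R^j+2^j(Q^j-B)\le2^{j+1}\big(d(m+1)^2W_T(B)+mD'\big).$$
Thus $R^j+2^jQ^j\le2^j\Lambda$.

Let $J$ be the last epoch. For $j<J$ we have $Q^j\ge3\Lambda$, so $R^j\le-2^{j+1}\Lambda$. Therefore
$$-TD'\le\sum_{j\le J}R^j\le(2-2^J)\Lambda\le\Lambda .$$
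This proves the regret bound. Since $D'\le\Lambda$, it also gives $2^J\le T+2$. One round contributes violation at most $B+D'\le\Lambda$, so $Q^j\le4\Lambda$ for every $j$. The CCV bound follows.

For the lower bound, take $g_t=\operatorname{dist}(\cdot,\mathcal C)$ and $f_t(\mathbf x_t)=-\langle Y_t,x_t\rangle$. Then $\mathcal U_T(B)=\mathcal V_T(B)$ and
$$\mathcal R_T\ge\max_{u\in\mathcal V_T(B)}\sum_{t=1}^T\langle Y_t,u_t-x_t\rangle-mD .$$
Since $x_t$ is independent of $Y_t$, the right side has expectation $W_T(B)-mD$. ∎

## C Proofs of Section 4

### C.1 The Function $\Gamma$ Is Semialgebraic

**Lemma 2.** *Fix matrices $E,E'$, a vector $q_0$, a symmetric matrix $Z$, and $\rho\in(0,1)$. The following are equivalent.*

1. *Some sequence $(q_t)_{t\ge0}$ starting at $q_0$ satisfies $Eq_{t+1}=E'q_t$ for all $t$, and $\sum_t\rho^tq_tq_t^\top\preceq Z$.*
2. *Some matrices $Z_0,F$ satisfy*
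$$0\preceq Z_0\preceq Z,\qquad Z_0\succeq q_0q_0^\top+\rho FZ_0F^\top,\qquad(EF-E')Z_0=0 .$$

*Proof.* Assume 1, and put
$$Z_0=\sum_t\rho^tq_tq_t^\top,\qquad Z_1=\sum_t\rho^tq_{t+1}q_t^\top,\qquad Z_2=\sum_t\rho^tq_{t+1}q_{t+1}^\top .$$
The matrix $\begin{pmatrix}Z_0&Z_1^\top\\Z_1&Z_2\end{pmatrix}$ is positive semidefinite. Let $F=Z_1Z_0^+$, where $Z_0^+$ is the pseudoinverse. The Schur complement criterion gives $FZ_0=Z_1$ and $Z_2\succeq FZ_0F^\top$. Since $Z_0=q_0q_0^\top+\rho Z_2$ and $EZ_1=E'Z_0$, statement 2 follows.

Assume 2, and put $q_t=F^tq_0$. Iterating the middle inequality gives $\sum_t\rho^tq_tq_t^\top\preceq Z_0$. In particular, each $q_t$ lies in the range of $Z_0$, so $(EF-E')q_t=0$. ∎

**Lemma 3.** *There are a rational $\alpha\in[0,1]$ and an integer $\nu\ge1$ such that, for small $\epsilon$,*
$$\Gamma(\epsilon,\epsilon^\nu)\le\Gamma(\epsilon,0)+\epsilon\asymp\epsilon^{1-\alpha}.$$

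*Proof.* Encode $(y,w)$ by $q_t=(1,\mathbf y_t,\mathbf w_t)$. Given that $q_0$ has first coordinate one, such sequences are characterized by a linear relation $Eq_{t+1}=E'q_t$. It says that the first coordinate is constant and that consecutive windows overlap correctly.

The sum in (2) equals $\operatorname{tr}\big(S(Z_++Z_--q_0q_0^\top)\big)$. Here $Z_\pm=\sum_{t\ge0}\rho^tq_{\pm t}q_{\pm t}^\top$, and the matrix $S\succeq0$ is polynomial in $(a,\mathbf c,\epsilon)$. Admissibility makes $Z_\pm$ finite. Since $S\succeq0$, we may quantify over semidefinite upper bounds on $Z_\pm$ instead of over $Z_\pm$ themselves. Lemma 2 describes these upper bounds by a first-order formula, with $E$ and $E'$ exchanged for $Z_-$. By (S1), $\Gamma$ is semialgebraic. Applying (S2) to $\Gamma(\epsilon,0)+\epsilon\in[\epsilon,2]$ gives $\alpha$.

For fixed $\epsilon$, the function $\Gamma(\epsilon,\cdot)$ is nondecreasing and continuous at $0$. To see continuity, take nearly optimal triples along a sequence $\eta\to0$. By (2), each coordinate is bounded, so a subsequence converges coordinatewise. Its limit is $(\epsilon,0)$-admissible by Fatou's lemma.

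Hence $\sup\{\eta\le1:\Gamma(\epsilon,\eta)\le\Gamma(\epsilon,0)+\epsilon\}$ is a positive semialgebraic function of $\epsilon$. By (S2), it exceeds $\epsilon^\nu$ for some integer $\nu\geq1$ and all small $\epsilon$. ∎

### C.2 Lower Bound in Theorem 2

Let $(\mathbf c,y,w)$ be $(1/T,0)$-admissible with $w_0\neq0$. For $|t|\le T$ we have $\rho^{|t|}\ge1/4$. Define
$$\bar y_t=\frac1T\sum_{j=1}^Ty_{t-j},\qquad\Sigma=\sum_{|t|\le T}\mathbf w_t\mathbf w_t^\top .$$
By (2) and Cauchy–Schwarz, for $t\in[T]$ and every unit $a$,
$$|\langle a,\bar{\mathbf y}_t-\mathbf c\rangle|\le\tfrac12s_a(\mathbf c),\qquad\|\Sigma^{1/2}a\|\le\tfrac12s_a(\mathbf c).\tag{6}$$

Put $e=w_0/\|w_0\|$ and $v_t=\sum_{j=1}^T\langle Y_j,e\rangle w_{t-j}$. Then
$$\mathbb E\sum_{t=1}^T\langle Y_t,v_t\rangle=\frac{T\|w_0\|}{d}.$$
The sum is at most $T^2$ in absolute value, because (6) gives $\|w_t\|\le1$ for $|t|\le T$.

The vectors $(\Sigma^{1/2})^+\mathbf w_t$, $|t|\le T$, have squared norms summing to $\operatorname{rank}\Sigma\le N$. By (F1), there is $\lambda\asymp\sqrt{\log T}$ such that, with probability at least $1-T^{-2}$,
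$$\|(\Sigma^{1/2})^+\mathbf v_t\|\le\lambda\quad\text{for all }t\in[T].$$
Each $\mathbf v_t$ lies in the range of $\Sigma$. On this event, (6) therefore gives $|\langle a,\mathbf v_t\rangle|\le\lambda s_a(\mathbf c)/2$. So $u=\bar y+v/\lambda$ satisfies $s_a(\mathbf u_t)\ge0$ for all $a$ and all $t\in[T]$, and its restriction to $[T]$ belongs to $\mathcal V_T$. Off the event, use $u=\bar y$, which is feasible by (6). We obtain
$$\lambda W_T\ge\frac{T\|w_0\|}d-1 .$$
Take the supremum over admissible triples and apply Lemma 3. This gives $1+W_T\gtrsim T^\alpha/\sqrt{\log T}$. ∎

### C.3 Upper Bound in Theorem 2

We first bound the width of a block of $n$ rounds lying far from both ends of the horizon. For large $n$, set
$$\epsilon=\frac{2\nu\log n}n,\qquad\eta=\epsilon^\nu,\qquad H=\lceil n\log(8/\eta)\rceil .$$
Then $2n\le H\lesssim n\log n$, and $\rho^n\le n^{-2\nu}\le\eta^2$.

Let $\mathcal F$ be the set of sequences $u:\mathbb Z\to\mathbb R^d$ that vanish outside $[-H-m,H]$ and satisfy $\mathbf u_t\in\mathcal C$ for $|t|\le H$. This set is nonempty, compact and convex. All windows of its members lie in $\mathbb B$, because the nonzero entries of any other window form part of $\mathbf u_{-H}$ or $\mathbf u_H$.

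**Step 1: A point with nearly maximal slack.** Let $\pi_t=\pi_0e^{-|t|/n}$ be a probability distribution on $\mathbb Z$. Then $\pi_0\ge1/(3n)$, and $\sum_{|t|>H}\pi_t\le2e^{-H/n}\le\eta/4$. Put $\mu(u)=\sum_t\pi_t\mathbf u_t$. For $u\in\mathcal F$, the slack $s_a(\mathbf u_t)$ is nonnegative when $|t|\le H$ and at least $-1$ otherwise. Hence
$$\sum_t\pi_t|s_a(\mathbf u_t)|\le s_a(\mu(u))+\eta/2 .$$
In particular, the affine function $s_a+\eta/2$ is nonnegative on $\mu(\mathcal F)$.

Let $\mathbf c=\mu(u^*)$ be the centroid of $\mu(\mathcal F)$ within its affine hull. By Minkowski's centroid inequality, a nonnegative affine function on a convex body of dimension at most $N$ is at most $N+1$ times its value at the centroid. Write $b_a=s_a(\mathbf c)+\eta$. Then $\eta/2\le b_a\le3$ and $|s_a(\mathbf c)|\le b_a$. Since $\langle a,\mathbf u_t-\mathbf c\rangle=s_a(\mathbf c)-s_a(\mathbf u_t)$, we get
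$$\sum_t\pi_t|\langle a,\mathbf u_t-\mathbf c\rangle|\le(N+2)\,b_a\qquad\text{for all }u\in\mathcal F\text{ and all unit }a.\tag{7}$$

**Step 2: A local norm.** The set $\{a/b_a:\|a\|=1\}$ is compact and spans $\mathbb R^N$. Choose from it the rows of a square matrix $M$ so as to maximize $|\det M|$. By Cramer's rule, each $a/b_a$ is a combination of these rows with coefficients in $[-1,1]$. Therefore
$$|\langle a,\mathbf y\rangle|\le\sqrt N\,b_a\|M\mathbf y\|\qquad\text{for all }\mathbf y\in\mathbb R^N.\tag{8}$$
Apply (7) to each row of $M$, for both $u$ and $u^*$. Since $\pi_t\gtrsim1/n$ for $|t|\le2n$,
$$\sum_{|t|\le2n}\|M(\mathbf u_t-\mathbf u^*_t)\|\lesssim n\qquad\text{for all }u\in\mathcal F.\tag{9}$$

**Step 3: Duality.** Over sequences $w$ supported on $[-n-m,n]$, define
$$\kappa=\max\Big\{\|w_0\|:\sum_{|t|\le n}\|M\mathbf w_t\|^2\le1\Big\}.$$
The matrix $M$ is invertible, so $w_0$ is a linear function of $(M\mathbf w_t)_{|t|\le n}$ with operator norm $\kappa$. Extend this function by zero on the orthogonal complement of its domain. We obtain matrices $\Psi_t$, zero for $|t|>n$, with $\sum_t\|\Psi_t\|^2\le d\kappa^2$. By shifting time,
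$$v_s=\sum_t\Psi_{t-s}M\mathbf v_t\qquad\text{for every sequence }v\text{ and every }s.$$
Taking $v=u-u^*$ gives
$$\sum_{s=1}^{n}\langle Y_s,v_s\rangle=\sum_{|t|\le2n}\Big\langle\sum_{s=1}^{n}\Psi_{t-s}^\top Y_s,\ M\mathbf v_t\Big\rangle .$$
The sequence $u^*$ is deterministic, so (9) and (F1) yield
$$\mathbb E\max_{u\in\mathcal F}\sum_{s=1}^{n}\langle Y_s,u_s\rangle\lesssim n\kappa\sqrt{\log n}.\tag{10}$$

**Step 4: The extremal pulse is admissible.** Let $w$ attain $\kappa$. By (8), $\sum_{|t|\le n}\langle a,\mathbf w_t\rangle^2\le Nb_a^2$, and so $\|\mathbf w_t\|\le3\sqrt N$ for $|t|\le n$. At most $2m$ other windows are nonzero. Their nonzero entries form part of $\mathbf w_{-n}$ or $\mathbf w_n$, and their weights satisfy $\rho^{|t|}\le\eta^2\le4b_a^2$. Thus
$$\sum_t\rho^{|t|}\langle a,\mathbf w_t\rangle^2\le N(1+72m)\,b_a^2.\tag{11}$$

Next put $y_t=\sum_j\pi_{j-t}u^*_j$. Then
$$\mathbf y_t-\mathbf c=\sum_j(\pi_{j-t}-\pi_j)(\mathbf u^*_j-\mathbf c),\qquad|\pi_{j-t}-\pi_j|\le(e^{|t|/n}-1)\pi_j .$$
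Use (7) and $e^x-1\le xe^x$. Once $\epsilon n\ge4$, they give
$$\epsilon\sum_t\rho^{|t|}\langle a,\mathbf y_t-\mathbf c\rangle^2\lesssim b_a^2\,\frac{\epsilon}{n^2}\sum_tt^2e^{-\epsilon|t|/2}\lesssim\frac{b_a^2}{(\epsilon n)^2}.$$
Since $\epsilon n\to\infty$, the left side is at most $b_a^2/32$ for large $n$. Together with (11), this shows that $\big(\mathbf c,\ y,\ w/\sqrt{32N(1+72m)}\big)$ is $(\epsilon,\eta)$-admissible. By Lemma 3,
$$\kappa\lesssim\Gamma(\epsilon,\epsilon^\nu)\lesssim\epsilon^{1-\alpha}.$$
So the right side of (10) is $\lesssim n^\alpha\log^{3/2}n$.

**Step 5: Covering the horizon.** Suppose $\min\{s,T-s\}>H+m$. For $u\in\mathcal V_T$, the shifted sequence $u_{s+\cdot}$, truncated to $[-H-m,H]$, belongs to $\mathcal F$. Hence the block $s+1,\dots,s+n$ has width $\lesssim n^\alpha\log^{3/2}n$.

For large $j$, choose $n_j\asymp2^j/j$ small enough that the corresponding $H$ satisfies $H+m+1<2^j$. The rounds with $2^j\le\min\{t,T-t\}<2^{j+1}$ are covered by $\mathcal O(j)$ such blocks of length $n_j$. Only $\mathcal O(1)$ rounds remain. By (F3),
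$$W_T\lesssim1+\sum_{j\le\log_2T}2^{j\alpha}j^{5/2}\lesssim T^\alpha\log^{7/2}T .$$
The statement about $\mathfrak M_T$ follows from Theorem 1. ∎

## D Proofs of Section 5

Sequences on $[T]$, such as $u-\bar x$, are extended by zero before convolution.

### D.1 Auxiliary Results

**Lemma 4.** *If $\mathcal C$ is a polytope, then $\|A*(u-\bar x)\|_1\lesssim1+\operatorname{viol}(u)$ for all $u\in\mathcal X^T$. If $\mathcal C$ is semialgebraic, there is $\gamma\in(0,1]$ such that $\|A*(u-\bar x)\|_1\lesssim T^{1-\gamma}$ for all $u\in\mathcal V_T$.*

*Proof.* Let $\mathcal D\subseteq\mathbb R^N$ be the subspace of constant windows. Let $\omega(\delta)$ be the supremum of $\sum_i\theta_i\operatorname{dist}(\mathbf c_i,\mathcal C_0)$ over convex combinations $\sum_i\theta_i\mathbf c_i$ of points of $\mathcal C$ whose value is within $\delta$ of $\mathcal D$. By Carathéodory's theorem in $\mathbb R^{N+1}$, it suffices to use $N+2$ points.

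Since $\mathcal C_0$ is a face containing $\mathcal C\cap\mathcal D$, we have $\omega(0)=0$. By compactness, $\omega(\delta)\to0$ as $\delta\to0$. If $\mathcal C$ is semialgebraic, so is $\mathcal C_0=\mathcal C\cap(\bar{\mathbf x}+\mathcal L)$. Then (S1) and (S2) give $\omega(\delta)\lesssim\delta^\gamma$ for some $\gamma\in(0,1]$.

If $\mathcal C$ is a polytope, take an affine function $\sigma\ge0$ on $\mathcal C$ that vanishes there exactly on $\mathcal C_0$. Checking vertices and using convexity gives $\operatorname{dist}(\cdot,\mathcal C_0)\lesssim\sigma$ on $\mathcal C$. Hoffman's bound [24] gives $\operatorname{dist}(\cdot,\mathcal C\cap\mathcal D)\lesssim\operatorname{dist}(\cdot,\mathcal D)$ on $\mathcal C$, so $\sigma\lesssim\operatorname{dist}(\cdot,\mathcal D)$ there. Because $\sigma$ is affine, $\omega(\delta)\lesssim\delta$.

Now project each $\mathbf u_t$, $t>m$, onto $\mathcal C$. The blocks of $\sum_{t>m}\mathbf u_t$ differ from one another by at most $mD$. So the average of the projections is within $\delta\lesssim(1+\operatorname{viol}(u))/T$ of $\mathcal D$, and
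$$\sum_{t>m}\operatorname{dist}(\mathbf u_t,\mathcal C_0)\le\operatorname{viol}(u)+T\omega(\delta).$$
Conclude by (3) and $\mathcal C_0\subseteq\bar{\mathbf x}+\mathcal L$. The $2m$ boundary windows add a constant. ∎

**Lemma 5.** *Let $\mathcal Z$ be finite and nonempty, and let $\ell\ge1$ be an integer. There are $\lambda\asymp\sqrt{\log T/\ell}$ and random vectors $\xi_t$, each a function of $Y_1,\dots,Y_t$, such that with probability at least $1-1/T$,*
$$\max_{t\le T}\|\xi_t\|\le\lambda,\qquad\Big|\sum_{t=1}^T\langle Y_t-\xi_t,v_t\rangle\Big|\le\lambda\ell^k\|A*v\|_1\quad\text{for all }v\text{ supported on }[T].$$

*Proof.* Define
$$\chi_\zeta(z)=\frac1\ell\sum_{j=0}^{\ell-1}(\zeta/z)^j,\qquad\phi=1-\prod_{\zeta\in\mathcal Z}(1-\chi_\zeta)^k,\qquad\psi=(1-\phi)A^\dagger .$$
The rational function $\psi$ has no pole on the unit circle, and we expand it in a Laurent series there. Both $\phi$ and $\psi$ have real coefficients, because $\mathcal Z$ is closed under conjugation. They satisfy
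$$v=\phi*v+\psi*(A*v).$$

We have $\|\chi_\zeta\|_1=1$ and $\|\chi_\zeta\|_2=\ell^{-1/2}$. Expanding the product and applying Young's inequality gives $\|\phi\|_2\lesssim\ell^{-1/2}$. On the circle, $|1-\chi_\zeta(z)|\le\min\{2,\ell|z-\zeta|\}$ and $\|A^\dagger(z)\|\lesssim\operatorname{dist}(z,\mathcal Z)^{-k}$. Hence
$$\|\psi(z)\|\lesssim\min\{\ell,\ 1/\operatorname{dist}(z,\mathcal Z)\}^k,$$
and Parseval's identity gives $\|\psi\|_2\lesssim\ell^{k-1/2}$.

Put $\xi_s=\sum_{t=1}^T\phi_{t-s}Y_t$. This involves only $t\le s$, since $\phi$ contains no positive power of $z$. Then
$$\sum_{t=1}^T\langle Y_t-\xi_t,v_t\rangle=\sum_{s=1}^{T+m}\Big\langle\sum_{t=1}^T\psi_{t-s}^\top Y_t,\ (A*v)_s\Big\rangle .$$
Both claims follow from (F1). ∎

### D.2 Proof of Theorem 3

**Part 1.** If $\mathcal Z$ is the whole circle, all $d\times d$ minors of $A(z)$ vanish identically. So $A*w=0$ for some nonzero, real, finitely supported $w$. Let $v$ be a sum of $\asymp T$ disjoint translates of $w$ inside $[T]$, with arbitrary signs. By (3), $\bar x+\delta v\in\mathcal V_T$ for a constant $\delta>0$. Choosing the best sign for each translate and applying (F2) gives $W_T\gtrsim T$.

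If $\zeta\in\mathcal Z$, choose a unit $e\in\mathbb C^d$ with $A(\zeta)e=0$. Convolution with $A$ annihilates the bi-infinite sequence $e\zeta^{-t}$, and hence also its real and imaginary parts. One of these parts, $v$, has $\ell_2$ norm at least $\sqrt{T/2}$ on $[T]$. Both $\bar x\pm\delta v$ are feasible by (3), so $W_T\gtrsim\sqrt T$ by (F2).

If $\mathcal Z$ is finite and nonempty, Lemmas 4 and 5 give $W_T\lesssim1+\lambda(T+\ell^kT^{1-\gamma})$. The choice $\ell=\lceil T^{\gamma/k}\rceil$ shows that $\alpha<1$.

If $\mathcal Z$ is empty, the Laurent coefficients of $A^\dagger$ on the circle are summable. Therefore
$$W_T\le\max_{u\in\mathcal V_T}\|u-\bar x\|_1\lesssim\max_{u\in\mathcal V_T}\|A*(u-\bar x)\|_1 .$$
By Lemma 4, $\alpha<1$, and $W_T=\mathcal O(1)$ for polytopes.

**Part 2.** Theorem 2 and part 1 exclude all other exponents. A single constant window gives $\alpha=0$, and a cube gives $\alpha=1$. It remains to analyze (4), with any fixed $m\ge\max\{j,i+1\}$. Put $\ell=\lceil T^{i/j}\rceil$.

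On an interval of length $n$, each of the following classes has width $\lesssim\sqrt n$.

- Uniformly bounded polynomials of bounded degree. They lie in a ball of radius $\lesssim\sqrt n$ in a subspace of bounded dimension.
- Sequences with uniformly bounded size and total variation. This follows from summation by parts and Doob's maximal inequality.

Ignore the first $m$ rounds, which contribute $\mathcal O(1)$. A feasible $r$ is then a polynomial of degree at most $i$, bounded by $1$, so it contributes $\lesssim\sqrt T$. Its $i$-th difference with step $h\asymp T$ equals $h^i\Delta^ir$ and is at most $2^i$. Hence $\Delta^ir\lesssim T^{-i}$, and $|\Delta^jp_t|\lesssim\ell^{-j}$.

On an interval of length at most $\ell$, subtract from $p$ the polynomial of degree less than $j$ that interpolates its first $j$ values. By repeated summation, the remainder has size $\lesssim1$ and increments $\lesssim1/\ell$. The polynomial is therefore bounded too. Each interval contributes $\lesssim\sqrt\ell$, so
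$$W_T\lesssim\sqrt T+T/\sqrt\ell\asymp T^{1-i/(2j)}.$$

For the lower bound, take $r_t=(t/T)^i$, so that $\Delta^ir_t=i!\,T^{-i}\ge\ell^{-j}$. Fix a smooth nonzero function $\beta$ supported in $(0,1)$, with $|\beta|\le1$ and $|\beta^{(j)}|\le1$. For any choice of signs, $p_t=\sum_n\pm\beta(t/\ell-n)$ satisfies (4). There are $\asymp T/\ell$ complete bumps, each of $\ell_2$ norm $\asymp\sqrt\ell$. By (F2), $W_T\gtrsim T/\sqrt\ell$. The numbers $1-i/(2j)$ exhaust $\mathbb Q\cap[1/2,1)$.

Finally, substitute $(-1)^tp_t$ for $p_t$. The first constraint in (4) becomes
$$\Big|\sum_{n=0}^j\binom jnp_{t-n}\Big|\le\Delta^ir_t,$$
which is again polyhedral and time-invariant. The width is unchanged, because the law of $Y_t$ is invariant under reflection of a coordinate. The modulated bump sequences have path length $\Theta(T)$.

**Part 3.** Constraint (5) is convex, and it is semialgebraic for rational $q$. Feasible sequences are nonincreasing. Whenever $u_t>0$,
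$$u_t^{-q}\ge u_{t-1}^{-q}(1-u_{t-1}^q)^{-q}\ge u_{t-1}^{-q}+q,$$
so $u_t\le t^{-1/q}$. By the total-variation estimate above, the interval $[2^n,2^{n+1})$ has width $\lesssim2^{n(1/2-1/q)}$. Summing gives $W_T\lesssim T^{1/2-1/q}$.

Conversely, the zero sequence is feasible, and so is $u_t=\frac14T^{-1/q}(2-t/T)$. Indeed, its decrements equal $\frac14T^{-1-1/q}$, while $u_t^{1+q}\le2^{-1-q}T^{-1-1/q}$. By (F2), $W_T\gtrsim T^{1/2-1/q}$. These exponents exhaust $\mathbb Q\cap(0,1/2)$, and part 2 supplies the rest. ∎

### D.3 Proof of Theorem 4

**Part 1.** Take $\xi_t$ and $\lambda$ from Lemma 5. Let $\hat\xi_t$ be the projection of $\xi_t$ onto the ball of radius $\lambda$, and put $f_t(\mathbf x_t)=-\langle\hat\xi_t,x_t\rangle/\lambda$. These losses are oblivious and $1$-Lipschitz, and $x_t$ is independent of $Y_t$.

On the event of Lemma 5, apply that lemma to $v=u-x$, and apply Lemma 4 to $u$ and to $x$. This gives
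$$\max_{u\in\mathcal V_T(B)}\sum_{t=1}^T\langle Y_t,u_t-x_t\rangle\le\lambda(\mathcal R_T+mD)+\mathcal O\big(\lambda\ell^k(1+B+Q_T)\big).$$
The left side has expectation $W_T(B)$. Both it and $|\mathcal R_T|$ are always at most $DT$, and the event fails with probability at most $1/T$. Hence
$$W_T(B)\lesssim1+\sqrt{\frac{\log T}\ell}\,\big(R+\ell^k\bar Q\big).$$
Choose $\ell=\lceil((R+\bar Q)/\bar Q)^{1/k}\rceil$. Then
$$W_T(B)\lesssim\sqrt{\log T}\,(R+\bar Q)^{1-\frac1{2k}}\,\bar Q^{\frac1{2k}},$$
which is the claim.

**Part 2, upper bound.** Apply part 1 to the learner that always plays $\bar x$. For it, one may take $R=DT$ and $Q=0$.

**Part 2, lower bound.** Let $\zeta\in\mathcal Z$ be a pole of order $k$. Take a column of $(z-\zeta)^kA^\dagger(z)$ that is nonzero at $\zeta$, and let $e(z)$ be its Taylor polynomial of degree $k-1$ there. On the circle away from $\mathcal Z$, the rational matrix $AA^\dagger$ is an orthogonal projection. It is thus bounded, and has no pole at $\zeta$. It follows that $(z-\zeta)^k$ divides $A(z)e(z)$, while $e(\zeta)\ne0$.

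Put $w=\ell\,\chi_\zeta^k\,e$. This sequence is supported on at most $k\ell$ consecutive indices, and
$$\|w\|_\infty\lesssim1,\qquad\|w\|_2\gtrsim\sqrt\ell,\qquad\|A*w\|_1\lesssim\ell^{1-k}.$$
The first bound uses $\|\ell\chi_\zeta\|_\infty=\|\chi_\zeta\|_1=1$. The second uses $\|w\|_1\ge\|w(\zeta)\|=\ell\|e(\zeta)\|$ and Cauchy–Schwarz. The third uses $\|(z-\zeta)\chi_\zeta\|_1=2/\ell$. Since $A$ is real, the real or the imaginary part of $w$ has the same three properties, so we may assume that $w$ is real.

Let $v$ be $\delta$ times a sum of $\lfloor T/(k\ell)\rfloor$ disjoint translates of $w$ in $[T]$, each signed to correlate nonnegatively with $Y$. Then $\|A*v\|_1\lesssim\delta T\ell^{-k}$. For a small constant $\delta$, by (3), the distances from the windows of $\bar x+v$ to $\mathcal C$ sum to $\lesssim\delta T\ell^{-k}$.

Let $u_t$ be the projection of $\bar x+v_t$ onto $\mathcal X$. Since $\mathcal C\subseteq\mathcal X^{m+1}$, these projections move the sequence by $\lesssim\delta T\ell^{-k}$ in $\ell_1$ norm. Hence, for constants $c_1,c_2>0$,
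$$\operatorname{viol}(u)\le c_2\delta T\ell^{-k},\qquad\mathbb E\sum_t\langle Y_t,u_t\rangle\ge\delta T\big(c_1\ell^{-1/2}-c_2\ell^{-k}\big).$$

Choose $\ell=\max\{\ell_0,\lfloor(T/B)^{1/k}/k\rfloor\}$, where $\ell_0=\lceil(2c_2/c_1)^2\rceil$. Then $\ell\asymp(T/B)^{1/k}$, and $k\ell\le T$ for large $T$. A small enough constant $\delta$ ensures $\operatorname{viol}(u)\le B$. Therefore
$$W_T(B)\gtrsim T/\sqrt\ell\asymp T^{1-\frac1{2k}}B^{\frac1{2k}}.$$

This quantity is at least $B$, so Theorem 1 gives the stated order of $\mathfrak M_T(B)$. Finally, $W_T\le W_T(1)$ gives $\alpha\le1-1/(2k)$. ∎
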